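# Autonomous Exploration Without Trying Every Action: A Tight Trade-off for Blackbox RL Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Gajane, Auer and Ortner turn any no-regret reinforcement learning (RL) algorithm into one that learns to reach all states incrementally reachable within $L$ steps. Their black box only evaluates candidate states. The candidates are found by trying each of the $A$ actions in each known state. We ask whether the black box can also do the finding, and determine the exact exponent of $A$ that this requires. If the sample complexity may depend polynomially on the number of states within radius $xL^2$, where $x$ is not an integer and $L$ is large, then the optimal dependence on the number of actions is $A^{1/\lceil x\rceil}$. The upper bound runs the black box on random target sets. One matching lower bound holds for all black-box conversions, whatever rewards they use. A second gives a class of MDPs that has small regret for every state reward, but that no algorithm explores with a better exponent.

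## 1 Introduction

An agent with very many actions cannot afford to try them all. When a reward is given, it often does not have to, because structure in the environment can make the regret nearly independent of the number of actions. One would like this advantage to survive when there is no reward and the agent has to find out where it can go.

We study this in the autonomous exploration problem of [Lim and Auer, 2012]. The algorithm META-EXPLORE of [Gajane *et al.*, 2023] solves it with an arbitrary regret minimizer as a subroutine, partly in order to inherit that subroutine's use of structure. However, its state discovery step samples every action in every known state. Its cost is therefore at least linear in $A$, however good the subroutine is.

The obvious remedy is to reward the subroutine for reaching any unknown state. This fails, because the subroutine may settle on actions that scatter the agent over many states, none of which can be reached reliably. So how much of state discovery can a regret minimizer take over?

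### 1.1 Related Work

The bounds of [Lim and Auer, 2012] were improved by [Tarbouriech *et al.*, 2020; Cai *et al.*, 2022; Chen *et al.*, 2023]. These algorithms are tabular and sample every action. [Tarbouriech *et al.*, 2022] treat one specific structure, linear mixture MDPs, with a goal space given in advance. Regret minimizers also serve as subroutines in finite-horizon reward-free exploration [Jin *et al.*, 2020; Wagenmaker *et al.*, 2022] and in learning with an unknown state space [Chen *et al.*, 2024].

Our output policy, which restarts the black box from stored histories, is that of [Gajane *et al.*, 2023]. Isolating a solution by random subsampling goes back to [Valiant and Vazirani, 1986], and Lemma 2 uses the symmetric polynomial method of [Schmidt *et al.*, 1995]. The counting step in Lemma 5 is the argument behind the Johnson bound [Johnson, 1962]. Nearly orthogonal families have been used before to hide a good action, for example by [Weisz *et al.*, 2021].

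### 1.2 Main Contribution

We give what is, to our knowledge, the first conversion from regret minimization to autonomous exploration whose overhead is sublinear in $A$, and we prove that its exponent is optimal. The exponent depends on the radius $R$ up to which the bound may count states.

| Radius $R$ (large $L$) | Optimal factor |
|---|---|
| below $L^2$ | $A$ |
| between $L^2$ and $2L^2$ | $A^{1/2}$ |
| between $kL^2$ and $(k+1)L^2$ | $A^{1/(k+1)}$ |
| of order $L^2\log A/\log\log A$ | $\operatorname{polylog}A$ |

The output policies take at most $(1+\epsilon)L$ expected steps in every case.

## 2 Problem Setting

An MDP $\mathcal M$ has a countable state space, $A$ actions, unknown transition probabilities $P(\cdot\mid s,a)$ and an initial state $s_0$. The action RESET leads from every state to $s_0$. Policies may be randomized and history dependent.

**Definition 1 (Navigation time).** Let $\tau_\pi(G)$ be the expected number of steps that policy $\pi$ takes to enter the set $G$ from $s_0$. A *policy on $\mathcal K$* plays RESET outside $\mathcal K$. Let $\tau_{\mathcal K}(G)$ be the least navigation time of such a policy. We identify a state with the corresponding singleton.

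**Definition 2 (Incrementally reachable states).** $\mathcal S_L^\to$ is the smallest set $\mathcal K\ni s_0$ that contains every state $g$ with $\tau_{\mathcal K}(g)\le L$. We write $S_L:=|\mathcal S_L^\to|$.

This agrees with the original definition by partial orders [Chen *et al.*, 2023, Lemma 1]. Given $L\ge1$ and $\epsilon\in(0,1]$, a *correct output* is a set $\mathcal K\supseteq\mathcal S_L^\to$ together with, for every $s\in\mathcal K$, a policy $\pi_s$ with $\tau_{\pi_s}(s)\le(1+\epsilon)L$.

**Definition 3 (Task).** A *task* $(\mathcal K,r)$ consists of a finite set $\mathcal K\ni s_0$ and a known reward function $r(s,a)\in[0,1]$. Only RESET is available outside $\mathcal K$. The optimal average reward is denoted by $\rho^*$. A *state reward* does not depend on $a$. A *goal reward* is the indicator $\mathbb 1_G(s)$ of a set $G$ disjoint from $\mathcal K$.

For a singleton $G$, merging the other states outside $\mathcal K$ gives the induced MDP of [Gajane *et al.*, 2023].

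**Definition 4 (Black box).** An online algorithm $\mathfrak A$ is a *black box* for a class $\mathcal C$ of MDPs and a family of rewards if the following holds. For every $\mathcal M\in\mathcal C$, every task with a reward in the family and every $T\ge1$, with probability at least $9/10$,

$$T\rho^*-\sum_{t<T}r(s_t,a_t)\le B(|\mathcal K|)\,T^\alpha D^\beta .$$

Here $0\le\alpha<1$, $\beta\ge0$, and $B$ is nondecreasing and may depend on $\mathcal C$. For a goal reward, $D:=\max\{\tau_{\mathcal K}(G),\max_{s\in\mathcal K}\tau_{\mathcal K}(s)\}$ plays the role of the diameter. Other rewards occur only in our lower bounds, where $\beta=0$.

A *conversion* is an exploration algorithm that is told $B,\alpha,\beta$ but not $\mathcal C$. It may query $\mathfrak A$ with a task and a history to obtain the next action. Its *cost* is its number of steps plus its number of queries.

## 3 Algorithm and Main Result

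Our conversion, SUBSET-EXPLORE, takes an integer parameter $k\ge1$ and a confidence parameter $\delta\in(0,1)$. Let

$$\xi:=\frac{\epsilon}{18},\qquad R_0:=(1+\epsilon)^2k(L+2)^2,\qquad R:=(1+\epsilon)R_0,\qquad \iota_j:=\Big\lceil\ln\frac{4j^2}{\delta}\Big\rceil .$$

### 3.1 Major Steps of the Algorithm

The algorithm keeps a set $\mathcal K$ of known states and a set $\mathcal U$ of candidates. A *run on $G$* resets the environment and executes a fresh copy of $\mathfrak A$ on the task $(\mathcal K,\mathbb 1_G)$. The $j$-th run overall has length

$$T:=\left\lceil\Big(\frac{B(|\mathcal K|)R^\beta(R+1)}{\xi}\Big)^{\frac1{1-\alpha}}+\frac{(R+1)\iota_j}{\xi^3}\right\rceil. \tag{1}$$

For $1\le\lambda\le R$, the procedure TEST$(g,\lambda)$ makes one run on $\{g\}$. It accepts if $g$ is visited at least $\Lambda:=\lceil(1-\xi)T/(\lambda+1)\rceil$ times.

> **Algorithm 1: SUBSET-EXPLORE**
>
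> Set $\mathcal K\leftarrow\{s_0\}$ and $\mathcal U\leftarrow\emptyset$. In each round $i=1,2,\dots$:
>
> 1. **Target State Evaluation.** For each $g\in\mathcal U$ not evaluated since $\mathcal K$ last changed, call TEST$(g,L)$ up to $\iota_i$ times. At the first acceptance, move $g$ from $\mathcal U$ to $\mathcal K$ and begin the next round.
> 2. **State Discovery.** Let $p:=\frac{\xi}{L+1}(2|\mathcal K|A)^{-1/(k+1)}$. Repeat the following *trial* up to $\lceil3\iota_i/(p\xi)\rceil$ times.
>    - Form $G$ by including each state outside $\mathcal K\cup\mathcal U$ independently with probability $p$.
>    - Make a run on $G$. If $G$ is never visited, the trial fails. Otherwise pick one visit to $G$ uniformly at random, and let $g$ be the state visited.
>    - If TEST$(g,R_0)$ accepts, add $g$ to $\mathcal U$ and begin the next round.
> 3. **Termination.** If all trials fail, output $\mathcal K$.

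Membership in $G$ can be drawn when it is first needed.

### 3.2 Description of the Output Policy

An *episode* of TEST$(g,\lambda)$ starts at $s_0$ and ends on reaching $g$. An accepting test stores the internal state of $\mathfrak A$ at the start of each of its first $\Lambda$ episodes. The policy $\pi_g$ repeats the following *attempt* until it reaches $g$:

1. Pick one of the $\Lambda$ stored states uniformly at random.
2. Run $\mathfrak A$ from it for at most $\Gamma:=\lceil\lambda/\xi\rceil$ steps.
3. If $g$ has not been reached, play RESET.

### 3.3 Performance Guarantee

**Theorem 1.** *Let $\mathfrak A$ be a black box for $\mathcal C$ and goal rewards, let $\mathcal M\in\mathcal C$, and write $S:=S_{(1+\epsilon)L}$. With probability at least $1-\delta$, SUBSET-EXPLORE*

*(a) gives a correct output with $\mathcal K\subseteq\mathcal S^\to_{(1+\epsilon)L}$, and*

*(b) has cost*

$$\tilde O\left(S_R\Big(S+\frac{L}{\epsilon^2}(SA)^{\frac1{k+1}}\Big)\Big[\Big(\frac{B(S)R^{1+\beta}}{\epsilon}\Big)^{\frac1{1-\alpha}}+\frac R{\epsilon^3}\Big]\right),$$

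*where $R=(1+\epsilon)^3k(L+2)^2$, and $\tilde O$ hides logarithmic factors and constants depending on $\alpha$.*

Thus the exponent $1/(k+1)$ is available just above radius $kL^2$. Just below that radius, the exponent $1/k$ is necessary.

**Theorem 2.** *Let $L\ge5$ and $k\ge1$ be integers, let $m:=L\lceil64L^{14}\ln A\rceil+1$, and suppose that $A\ge\max\{4m,k\}$. Call an MDP with $A$ actions* small *if $S_{R'}\le m+1$ for all $R'<kL(L-2)$.*

*(a) There is a class of small MDPs that has a black box for all state rewards, with $\alpha=1/2$, $\beta=0$ and $B=2m(k+8L^7)+3(L+1)$, and that has the following property. If an algorithm gives a correct output within $t$ steps with probability at least $2/3$ in each member, then*

$$t\ge\tfrac23\big\lfloor(A/2m)^{1/k}\big\rfloor-1 .$$

*The algorithm may know the class and use unlimited computation.*

*(b) Suppose a conversion gives a correct output at cost at most $t$ with probability at least $2/3$, for every small $\mathcal M$ and every black box for $\{\mathcal M\}$ and all rewards $r(s,a)$ with $\alpha=1/2$, $\beta=0$ and $B=3(L+1)$. Then*

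$$t\ge\frac{A^{1/k}}{180\,k\,m^2\ln A}.$$

Fix $L$, $\epsilon$, $\delta\le1/3$ and a radius $R'$. Call $\omega$ *attainable at $R'$* if, for all $\alpha$ and $\beta$, some conversion gives a correct output at cost $A^\omega\operatorname{poly}(S_{R'},B(S_{R'}),\log A)$ with probability at least $1-\delta$.

**Corollary 1.** *Let $x>0$ be a non-integer. For every sufficiently large integer $L$, the least exponent attainable at radius $xL^2$ is $1/\lceil x\rceil$. This holds whether the black box handles only goal rewards or all rewards.*

### 3.4 Relation to Existing Work

The bound of [Gajane *et al.*, 2023] has a factor $S^2A$ in addition to its dependence on $B$. The leading terms of the best published tabular bounds are $\tilde O(LS_{2L}A/\epsilon^2)$ [Cai *et al.*, 2022] and $\tilde O(LSA/\epsilon^2)$ times the branching factor [Chen *et al.*, 2023].

Theorem 1 replaces $A$ by $\sqrt A$ already for $k=1$. It therefore improves on all these bounds when $B$, $S_R$, $L$ and $1/\epsilon$ are $A^{o(1)}$. Without structure there is no gain, in agreement with the lower bound $\Omega(LS_LA/\epsilon^2)$ of [Cai *et al.*, 2022].

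For $k=\lceil\ln A/\ln\ln A\rceil$ we have $A^{1/(k+1)}\le\ln A$. If $S_R$ grows polynomially in $R$, the regime emphasized by [Cai *et al.*, 2022], the conversion then adds only polylogarithmic factors in $A$. This radius has the right order. If $L$ is at most polylogarithmic in $A$ and $k=o(\log A/\log\log A)$, both bounds in Theorem 2 exceed every power of $\log A$, while $m$ and $B$ stay polylogarithmic.

## 4 Analysis

We first show that TEST is reliable. We then show that, in a random target set, the distant states cannot account for all the reward that the black box collects. Some of its visits must therefore be to nearby states.

Call $\mathcal K$ *sound* if $\tau_{\mathcal K}(s)\le(1+\epsilon)L$ for all $s\in\mathcal K$. Suppose that $\mathcal K$ is sound and $\tau_{\mathcal K}(G)\le\lambda\le R$. Then $D\le R$, and repeating an optimal policy shows that $\rho^*\ge1/(\lambda+1)$. By (1), the regret bound is at most $\xi T/(R+1)$. Hence

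$$\mathbb P\Big[\text{a run on }G\text{ visits }G\text{ at least }\tfrac{(1-\xi)T}{\lambda+1}\text{ times}\Big]\ge\tfrac9{10}. \tag{2}$$

In particular, TEST$(g,\lambda)$ accepts with probability at least $9/10$ when $\tau_{\mathcal K}(g)\le\lambda$.

### 4.1 Bound on the Navigation Time of the Output Policy

**Lemma 1.** *If the $j$-th run belongs to TEST$(g,\lambda)$, then the probability that the test accepts and $\tau_{\pi_g}(g)>(1+\epsilon)\lambda$ is at most $e^{-\iota_j}$.*

*Proof.* Put $\eta:=3\xi$ and $\lambda':=(1+\epsilon)\lambda$. Imagine that the run continues forever, and let $T_i$ be the length of episode $i$. Define

$$Y_i:=\min(T_i,\Gamma)+(1+\lambda')\mathbb 1\{T_i>\Gamma\},$$

with $Y_i:=0$ if episode $i$ never starts. Since $1+\lambda'\le3\lambda\le\eta\Gamma$, we have $Y_i\le(1+\eta)T_i$ and $Y_i\le M:=2\lambda/\xi$.

Let $\bar Y_i$ be the conditional mean of $Y_i$ at the start of episode $i$. For $y\in[0,M]$, convexity gives $e^{-\eta y/M}\le1-(1-e^{-\eta})y/M$. Therefore

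$$\mathbb E\exp\Big(\frac1M\sum_{i\le\Lambda}\big((1-e^{-\eta})\bar Y_i-\eta Y_i\big)\Big)\le1 .$$

By Markov's inequality and $1-e^{-\eta}\ge\eta/(1+\eta)$, with probability at least $1-e^{-\iota_j}$,

$$\sum_{i\le\Lambda}\bar Y_i\le(1+\eta)\Big(\sum_{i\le\Lambda}Y_i+\frac{M\iota_j}{\eta}\Big).$$

From (1) we have $\Lambda\ge(1-\xi)\iota_j/\xi^3$, so $M\iota_j/\eta\le\eta\lambda\Lambda$. If the test accepts, then

$$\sum_{i\le\Lambda}T_i\le T-\Lambda\le\frac{\lambda+\xi}{1-\xi}\Lambda\le(1+\eta)\lambda\Lambda .$$

As $\eta=\epsilon/6$, these bounds give $\frac1\Lambda\sum_i\bar Y_i\le(1+\eta)^4\lambda\le\lambda'$.

Let $w$ be the expected length of an attempt of $\pi_g$ without its final RESET, and let $\phi$ be its failure probability. By construction, $\frac1\Lambda\sum_i\bar Y_i=w+\phi(1+\lambda')$. So $\phi<1$, and since attempts are independent, $\tau_{\pi_g}(g)=(w+\phi)/(1-\phi)\le\lambda'$. □

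### 4.2 Probability of Discovering a Candidate State

**Lemma 2.** *Let the weights $w_g\in[0,\theta]$ have sum at most $1$. Let $G$ contain each $g$ independently with probability $p$, and put $w(G):=\sum_{g\in G}w_g$. For every $z>0$,*

$$\mathbb P[w(G)\ge k\theta+z]\le(p/z)^{k+1}.$$

*Proof.* Let $Z$ be the sum of $w_{g_0}\cdots w_{g_k}$ over ordered tuples of distinct elements of $G$. Then $\mathbb EZ\le p^{k+1}$. If $w(G)\ge k\theta+z$, then removing any $k$ or fewer elements leaves weight at least $z$. Summing over one coordinate at a time gives $Z\ge z^{k+1}$. Now apply Markov's inequality. □

**Lemma 3.** *Suppose that $\mathcal K$ is sound and some $g^*\notin\mathcal K\cup\mathcal U$ has $\tau_{\mathcal K}(g^*)\le L$. Then a trial adds a state to $\mathcal U$ with probability at least $p\xi/3$.*

*Proof.* Write $\ell:=L+1$ and $\theta:=(1-4\xi)/(k\ell)$. Call $g\notin\mathcal K\cup\mathcal U$ *far* if $\tau_{\mathcal K}(g)>R_0$.

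A far state $g$ has $P(g\mid s,a)\le\theta$ for all $s\in\mathcal K$ and all $a$. Otherwise, repeatedly going to $s$, playing $a$ and resetting would reach $g$ in at most $((1+\epsilon)L+2)/\theta\le R_0$ expected steps.

Let $F$ be the set of far states in $G$. Apply Lemma 2 with $z=\xi/\ell$ and take a union bound over the $|\mathcal K|A$ state-action pairs. With probability at least $1/2$,

$$P(F\mid s,a)\le(1-3\xi)/\ell\quad\text{for all }s\in\mathcal K\text{ and all }a. \tag{3}$$

Since $g^*$ is not far, the event $g^*\in G$ is independent of (3). Both hold with probability at least $p/2$. Fix such a set $G$.

By (2), with probability at least $9/10$ the run visits $G$ at least $(1-\xi)T/\ell$ times. By (3), the number of visits to $F$ is at most $(1-3\xi)T/\ell$ plus a martingale of variance at most $T/\ell$. By Chebyshev's inequality, it exceeds $(1-2\xi)T/\ell$ with probability at most $\ell/(\xi^2T)\le1/18$.

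So with probability at least $4/5$, at least a fraction $\xi$ of the visits to $G$ are to states that are not far. Such a state passes TEST$(g,R_0)$ with probability at least $9/10$. The trial thus succeeds with probability at least $\frac p2\cdot\frac45\cdot\xi\cdot\frac9{10}\ge p\xi/3$. □

### 4.3 Proof of Theorem 1

*Proof.* (a) We have $\sum_je^{-\iota_j}<\delta/2$. By Lemma 1, with probability at least $1-\delta/2$, every accepting TEST$(g,\lambda)$ yields a policy on the current $\mathcal K$ with navigation time at most $(1+\epsilon)\lambda$. On this event, induction over the rounds shows that $\mathcal K$ is always sound, that its policies are as required, and that

$$\mathcal K\subseteq\mathcal S^\to_{(1+\epsilon)L},\qquad\mathcal K\cup\mathcal U\subseteq\mathcal S_R^\to. \tag{4}$$

Whenever $\mathcal S_L^\to\not\subseteq\mathcal K$, Definition 2 provides a state $g^*\notin\mathcal K$ with $\tau_{\mathcal K}(g^*)\le L$. Take the first such state in a fixed enumeration. Call round $i$ *bad* if, at its start, $\mathcal K$ is sound and $g^*$ exists, and one of the following happens:

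- $g^*\in\mathcal U$, and $g^*$ is rejected $\iota_i$ times in this round;
- $g^*\notin\mathcal U$, and all trials of this round fail.

By (2) and Lemma 3, round $i$ is bad with probability at most $e^{-\iota_i}$. So with probability at least $1-\delta/2$, no round is bad.

Suppose that the algorithm stops while $g^*$ exists. If $g^*\notin\mathcal U$, the last round is bad. If $g^*\in\mathcal U$, the round in which $g^*$ was evaluated with the final $\mathcal K$ is bad. Hence $\mathcal S_L^\to\subseteq\mathcal K$.

(b) By (4), each of at most $S_R$ candidates is evaluated for at most $S$ values of $\mathcal K$. This takes $\tilde O(SS_R)$ runs. Every execution of state discovery except the last enlarges $\mathcal K\cup\mathcal U$, so there are at most $S_R$ executions. Each takes $\tilde O(L\epsilon^{-2}(SA)^{1/(k+1)})$ runs. Multiplying by the run length (1) gives the bound, since there is at most one query per step. □

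## 5 Lower Bounds

We hide one action that reaches a target in $L$ steps. Other actions spread their success over $k$ targets and need about $kL^2$ steps for any particular one. For every value function, the visible actions do at least as well as all but a few of the possible hidden actions. A regret minimizer therefore rarely has a reason to look for the hidden one.

### 5.1 Construction

Let

$$\gamma:=\frac1{2L},\qquad q:=\frac1{L-2},\qquad\kappa:=\frac1{8L^7},\qquad n:=\lceil\kappa^{-2}\ln A\rceil .$$

The states are $s_0$, then $nL$ *hubs* arranged in $n$ blocks of size $L$, and $N\le A$ *targets*. There are $m=nL+1$ non-target states.

Each target $g$ has a set $I_g$ containing one hub from each block, such that

$$|I_g\cap I_{g'}|\le(1/L+\kappa)n\quad\text{for }g\ne g'. \tag{5}$$

Such sets exist. For independent uniform choices, Hoeffding's inequality bounds the failure probability of each pair by $e^{-2n\kappa^2}\le A^{-2}$.

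Let $u_b$ be uniform on block $b$, let $u_0$ be the point mass at $s_0$, and let $v_g$ be uniform on $I_g$. At a target, every action leads to $s_0$. At any other state $s$, an action behaves according to its *type*.

- **Basic types.** These are RESET, STEER$(b)$ for each block $b$, and AIM$(y)$ for each hub $y$. STEER$(b)$ draws the next state from $u_b$. AIM$(y)$ leads to $y$ with probability $1/L$, and otherwise to $s_0$. There are $m+n\le2m$ basic types.
- **SHOT$(Q,b)$**, for a set $Q$ of $k$ targets and $b\in\{0,\dots,n\}$. With probability $1-q$, the next state is drawn from $u_b$. Otherwise $g\in Q$ is drawn uniformly, and the next state is $g$ if $s\in I_g$ and $s_0$ if not.
- **SECRET$(g)$**, for a target $g$. With probability $\gamma$, the next state is $s_0$. With probability $(1-\gamma)q\,\mathbb 1\{s\in I_g\}$, it is $g$. Otherwise it is drawn from $v_g$.

All MDPs in this section contain an action of every basic type.

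**Lemma 4.** *Suppose that SECRET$(g)$ is the only secret type present. Then the MDP is small, and $g$ is the only target in any correct output.*

*Proof.* Each hub is reached in $L$ expected steps on $\{s_0\}$. Under repeated use of SECRET$(g)$, the expected times $V_0$ from $s_0$ and $V_1$ from $I_g$ satisfy

$$V_0=1+\gamma V_0+(1-\gamma)V_1,\qquad V_1=1+\gamma V_0+(1-\gamma)(1-q)V_1 .$$

Hence

$$V_0=\frac1{1-\gamma}+\frac1{(1-\gamma)^2q}\le\frac{L-1}{(1-\gamma)^2}\le L,$$

so $g\in\mathcal S_L^\to$.

Now let $g'\ne g$. Every action enters $I_{g'}$ with probability at most $1/L$. For the secret action, this follows from (5) and $\kappa\le\gamma/L$. Moreover, $g'$ is entered only from $I_{g'}$, and with probability at most $q/k$. Under any policy whose hitting time $\sigma$ of $g'$ has finite mean,

$$1\le\frac qk\sum_{t\ge1}\mathbb P[\sigma>t,\ s_t\in I_{g'}]\le\frac q{kL}\sum_{t\ge1}\mathbb P[\sigma>t-1]=\frac{q\,\mathbb E\sigma}{kL}.$$

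Thus $\mathbb E\sigma\ge kL(L-2)>2L$, which proves both claims. □

### 5.2 Bound on the Number of Useful Secret Actions

For a function $f$ on states, the *value* of an action type at $s$ is the mean of $f$ at the next state.

**Lemma 5.** *Fix $f$ and a non-target state $s$. Suppose that every basic type has value at most $c$. Let $W$ be a set of targets $g$ for which SECRET$(g)$ has value greater than $c$. Then there are an index $b$ and a set $W'\subseteq W$ with $|W'|\ge|W|-1/\kappa$ such that every SHOT$(Q,b)$ with $Q\subseteq W'$ has value greater than $c$.*

*Proof.* Shift $f$ and $c$ so that $f(s_0)=0$. Then RESET gives $c\ge0$, and AIM gives $f\le Lc$ on hubs. Let $b\in\{0,\dots,n\}$ maximize $\mu:=u_bf$, so that $0\le\mu\le c$. Call $g$ *exceptional* if $v_gf>\mu+\gamma c$.

We claim that fewer than $1/\kappa$ targets are exceptional. If $c=0$, none is. Otherwise scale so that $c=1$, and put $\tilde f:=\max(f,-L^2)$ on hubs. A block on which $\tilde f\ne f$ has $\tilde f$-sum at most $-L^2+(L-1)L<0$. So every block has $\tilde f$-average at most $\mu$.

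Let $u$ be uniform on all hubs, and put $z_g:=v_g-u$. Every exceptional $g$ has $\langle z_g,\tilde f\rangle>\gamma$. Also, using (5),

$$\|\tilde f\|_2^2\le nL^5,\qquad\|z_g\|_2^2\le\frac1n,\qquad\langle z_g,z_{g'}\rangle=\frac{|I_g\cap I_{g'}|}{n^2}-\frac1{nL}\le\frac\kappa n\quad(g\ne g').$$

If $E\ge1$ targets are exceptional, Cauchy–Schwarz applied to the sum of their vectors $z_g$ gives $E^2\gamma^2<L^5(E+\kappa E^2)$. Since $\gamma^2=2\kappa L^5$, we get $E<1/\kappa$.

Let $W'$ be the non-exceptional part of $W$, and let $g\in W'$. If $s\notin I_g$, the value of SECRET$(g)$ would be at most $(1-\gamma)(1+\gamma)c\le c$. So $s\in I_g$, and

$$c<(1-\gamma)\big(qf(g)+(1-q)\mu+\gamma c\big).$$

This forces $qf(g)+(1-q)\mu>c$. For $Q\subseteq W'$, the value of SHOT$(Q,b)$ is the average of the left-hand side over $g\in Q$. □

### 5.3 Regret of Greedy Policies

Every task in these MDPs is weakly communicating. The state $s_0$, the hubs and the reachable targets communicate, and the other targets are transient. Hence [Puterman, 1994] the optimality equation

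$$\rho+h(s)=\max_a\{r(s,a)+P(\cdot\mid s,a)h\},\qquad h(s_0)=0, \tag{6}$$

has a solution, and every solution has $\rho=\rho^*$. The maximum is over the actions available in the task.

**Lemma 6.** *Every solution of (6) satisfies $-1\le h\le L$. From any state, a policy attaining the maxima has regret at most $3(L+1)\sqrt T$ after $T$ steps, with probability at least $15/16$.*

*Proof.* RESET gives $h\ge-1$, and AIM at $s_0$ gives $h\le L$ on hubs. On targets, $h\le1$. Summing (6) along the trajectory bounds the regret by $L+1$ plus a martingale of variance at most $T(L+1)^2/4$. Now apply Chebyshev's inequality. □

### 5.4 Proof of Theorem 2(a)

*Proof.* Let $N:=\lfloor(A/2m)^{1/k}\rfloor$. The reference MDP $\mathcal M^0$ has one action of each basic type and of each shot type. For each target $g$, it also has an extra action $a_g$ that behaves like RESET. These are at most $(m+2n+2)N^k\le2mN^k\le A$ actions, and we pad with copies of RESET. In $\mathcal M^g$, the action $a_g$ has type SECRET$(g)$ instead. The class consists of the MDPs $\mathcal M^g$, which are small by Lemma 4.

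*The black box.* Given a task with a state reward, solve (6) in $\mathcal M^0$. Choose a greedy policy $\pi$ that uses none of the actions $a_g$. Call $g$ *suspicious* if, at some non-target $s\in\mathcal K$, SECRET$(g)$ has a larger $h$-value than every action of $\mathcal M^0$.

At each such $s$, apply Lemma 5 with $c$ the largest value of an action of $\mathcal M^0$. No shot exceeds $c$, so $|W'|<k$. Hence at most $m(k+1/\kappa)$ targets are suspicious.

The black box plays $a_g$ twice at $s_0$ for each suspicious $g$. If one of these plays leaves $s_0$, it knows the MDP and follows a greedy policy for it. Otherwise it follows $\pi$.

If the true $g$ is suspicious, it is detected with probability at least $1-\gamma^2$. If it is not, then $(\rho,h)$ also solves (6) in $\mathcal M^g$ with $\pi$ greedy, because the reward does not depend on the action. By Lemma 6, the regret is at most $2m(k+1/\kappa)+3(L+1)\sqrt T$ with probability at least $15/16-\gamma^2>9/10$.

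*Exploration.* Run the given algorithm for at most $t$ steps in $\mathcal M^0$. Its run in $\mathcal M^g$ can be coupled to agree with this one unless $a_g$ is played. In $\mathcal M^0$, at most $t$ of the actions $a_g$ are played, and at most one $g$ is the only target in the output. By Lemma 4, the success probabilities in the $N$ members sum to at most $t+1$. Hence $2N/3\le t+1$. □

### 5.5 Proof of Theorem 2(b)

With action-dependent rewards, a conversion could penalize all the shots. We prevent this by hiding which action has which type.

*Proof.* Take $N:=A$. Reserve one action for each basic type, and call the remaining actions *slots*. There are at least $A/2$ slots. In the *reference MDP*, the slots receive independent types from a distribution $\nu$. This distribution puts mass $1/2$ uniformly on the basic types and mass $1/2$ uniformly on the shots. The *planted MDP* changes the type of one uniformly random slot to SECRET$(g)$, for a uniformly random target $g$.

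*The black boxes.* For each task in the reference MDP, fix a deterministic policy $\pi$ that is greedy for some solution of (6). On targets, $h$ is determined by $r$ and $\rho$, and we let $\pi$ depend on $r$ only. By Lemma 6, the solutions for which $\pi$ is greedy form a polytope in $m$ variables, namely $\rho$ and the values of $h$ on hubs. Fix a vertex $(\rho,h)$ of this polytope. It is determined by $m$ tight constraints, each indexed by a pair $(s,a)$ with $s$ not a target.

The reference black box follows $\pi$. The planted black box follows $\pi$ if $(\rho,h)$ still solves (6) with $\pi$ greedy. Otherwise it follows any greedy policy of the planted MDP. By Lemma 6, it has the stated regret for all rewards.

*Transcripts.* Fix the random bits of the conversion. Also fix one uniform variable per step, which determines the next state from the current state and the action's type. Run the conversion in the reference MDP up to cost $t$, and record the following *transcript*:

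- for a step, the action and its type;
- for a query, the $m$ pairs $(s,\pi(s))$ at non-target states and the $m$ pairs defining the vertex, each with its action's type.

There are at most $A^{k+1}$ basic and shot types, so a recorded triple takes at most $A^{k+3}$ values. With $J:=mt$, there are at most $A^{2J(k+3)}$ transcripts. A transcript determines the conversion's queries and output, and the pair $(\rho,h)$ for each query.

Each query and each non-target $s\in\mathcal K$ impose a *condition* on every slot $a$: its $h$-value at $s$ is at most $\rho+h(s)-r(s,a)$. There are at most $J$ conditions per slot. Let $x_a$ be the $\nu$-mass of the types that would violate a condition at slot $a$. This is a function of the transcript.

The true types violate no condition. So a given transcript occurs with probability at most $\prod_a(1-x_a)\le\exp(-\sum_ax_a)$. By a union bound over transcripts, with probability at least $1-e^{-3}$,

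$$\sum_ax_a\le2J(k+3)\ln A+3\le11kJ\ln A. \tag{7}$$

*Few plantings are detected.* Let $W_a$ be the set of targets $g$ for which SECRET$(g)$ would violate a condition at slot $a$. We claim that

$$\frac{|W_a|}{N}\le\frac{J(k+1/\kappa)}N+J\Big(\frac{4mx_a}J\Big)^{1/k}. \tag{8}$$

If a basic type violates a condition at $a$, then $4mx_a\ge1$ and (8) is trivial. Otherwise, partition $W_a$ into sets $W_{a,j}$ according to the first violated condition. Put

$$d_j:=\max\{0,\ |W_{a,j}|-k-1/\kappa\}/N .$$

Lemma 5 gives a subset of $W_{a,j}$ of size $w_j\ge|W_{a,j}|-1/\kappa$, each of whose $k$-subsets yields a violating shot. These shots are distinct for different $j$, and each has mass at least $1/\big(4m\binom Nk\big)$. Since $\binom{w_j}k/\binom Nk\ge d_j^k$, we obtain $\sum_jd_j^k\le4mx_a$. Hölder's inequality now gives (8).

Average (8) over the slots, using concavity and (7). At most $2J$ slots appear in the transcript. So, given a transcript satisfying (7), the probability that the planted slot appears in it or that the planted type violates a condition is at most

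$$J\left[\frac{4+k+1/\kappa}{A}+\Big(\frac{88mk\ln A}{A}\Big)^{1/k}\right]\le\frac{90\,Jmk\ln A}{A^{1/k}} .$$

If neither happens, the conversion sees the same answers and transitions in both MDPs, and gives the same output. The reference output is independent of $g$, so it has $g$ as its only target with probability at most $1/A$. By Lemma 4,

$$\frac23\le e^{-3}+\frac1A+\frac{90\,Jmk\ln A}{A^{1/k}} .$$

The last term is therefore at least $1/2$. Substituting $J=mt$ proves the claim. □

### 5.6 Proof of Corollary 1

*Proof.* For the lower bound, take $k=\lceil x\rceil$ in Theorem 2(b). For large $L$ we have $xL^2<kL(L-2)$. With $L$ fixed, the hard instances have $S_{xL^2}=O(\log A)$ and constant $B$. So no exponent below $1/k$ is attainable.

For the upper bound with $x>1$, take $k=\lceil x\rceil-1$ in Theorem 1. Use an accuracy $\epsilon'\le\epsilon$ with $(1+\epsilon')^3k<x$, so that $R\le xL^2$ for large $L$.

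For $x<1$, ignore the black box. The algorithm of [Chen *et al.*, 2023] for countable state spaces gives a correct output with probability $1-\delta$ in $\tilde O(A\operatorname{poly}(S_{(1+\epsilon)L},L,1/\epsilon))$ steps, and $(1+\epsilon)L\le xL^2$ for large $L$. □

## 6 Concluding Remarks

The factor $A$ in META-EXPLORE cannot be avoided by any conversion whose cost counts only the states within radius $(1+\epsilon)L$. Once states up to radius about $L^2$ are counted, the black box can take over state discovery. Each further $L^2$ of radius lowers the exponent by one step.

We have not optimized the polynomial factors in $L$ and $1/\epsilon$, and the breakpoints $kL^2$ are located only up to a factor $1+o(1)$. Our lower bounds also leave out one combination: an algorithm that both knows the class and is promised small regret for action-dependent rewards.
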